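\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Boundedness Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setK}{\llbracket K\rrbracket}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the oracle inequalities for Quantile Super Learning in independent and online settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Quantile Super Learner of Susmann and Chambaz chooses among $K$ conditional quantile estimators by cross-validation. Its two oracle inequalities, for i.i.d.\ and for online data, were obtained from separate results of Bernstein type. We derive both from one identity: a product of factors with conditional mean one has mean one. The proof uses no concentration inequality and assumes only boundedness. It improves the i.i.d.\ remainder from $\log(n)/\sqrt n$ to $\sqrt{\log(n)/n}$. Online, it improves the remainder $\log(8K\log t)/\sqrt t$ reached by the original proof to $\sqrt{\log(K)/t}$. The original online statement asserts the rate $\log\log(t)/\sqrt t$ for every library of polynomial size. We show by example that this is false. That rate is guaranteed if and only if $\log K=O((\log\log t)^2)$, and our proof covers this entire range.
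\end{abstract}

\end{frontmatter}

\section{Introduction}

Choosing among several estimators of a conditional quantile calls for a way to compare them on data. The Quantile Super Learner (QSL) of \citet{sc} scores a predictor $\psi$ of the $\alpha$-quantile, $\alpha\in(0,1)$, by the loss
\[
L^\alpha(\psi)(x,y):=\max\{\alpha(y-\psi(x)),\,(1-\alpha)(\psi(x)-y)\},
\]
and keeps the candidate algorithm whose cross-validated loss is smallest. Their two main theorems say that this choice is nearly as good as that of an oracle who knows the law of the data. In this work we give one short proof for both settings.

To see the idea, let $\widehat R(k)$ and $\widetilde R(k)$ be the empirical and oracle risks of candidate $k\in\setK:=\{1,\dots,K\}$. Let $\widehat\kappa$ and $\widetilde\kappa$ minimize them, and put $Z_k:=\widetilde R(k)-\widehat R(k)$. Since $\widehat R(\widehat\kappa)\le\widehat R(\widetilde\kappa)$, we have the usual inequality
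\begin{equation}\label{eq:basic}
\widetilde R(\widehat\kappa)-\widetilde R(\widetilde\kappa)\le Z_{\widehat\kappa}-Z_{\widetilde\kappa}.
\end{equation}
Each candidate is tested on observations it has not seen. Hence, online or within one fold, $Z_k$ is an average of bounded martingale differences $D_{k,i}$. It follows that $\sum_k\prod_i(1+\lambda D_{k,i})$ has mean exactly $K$, and the logarithm of this one random variable controls $Z_k$ for all $k$ at once.

One of the two statements needs a correction. Theorem~2 of \citet{sc} asserts a remainder $O(\log\log(t)/\sqrt t)$ at time $t$ whenever $K=O(t^a)$. Its proof ends with $O(\log(8K\log t)/\sqrt t)$, which is of larger order for such $K$. We prove a bound stronger than the latter and show that ours has the optimal order. The asserted rate therefore cannot be proved for all polynomial libraries. We obtain it for every growth rate of $K$ at which it is true.

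\paragraph{Prior Work}
For i.i.d.\ data, \citet{sc} follow \citet{wu} in applying an oracle inequality of \citet{vdv}; see also \citet{dudoit} for general bounded losses. For online data, they combine a variance bound of \citet{steinwart} with an oracle inequality of \citet{ecoto}, which extends that of \citet{benkeser}.

The rate $\sqrt{\log(K)/n}$ for empirical risk minimization over a finite class is classical. Its textbook proof combines \eqref{eq:basic} with Hoeffding's lemma and a sub-Gaussian maximal inequality (for these tools, see the appendix of \citealp{cbl}). That argument adapts to both settings and is the closest to ours. We replace its exponentials by the product weights of \citet[Lemmas~1 and~2]{cbms}, to whom the pathwise inequality \eqref{eq:prod} below is due. Products of mean one already appear in \citet{azuma}, and the passage from regret bounds to martingale inequalities is developed by \citet{rakhlin}. Bounding the bias of an arbitrarily selected index is the viewpoint of \citet{russo}. Lower bounds of order $\sqrt{\log(K)/n}$ for other losses and independent data are given by \citet[Theorem~3]{lecue} and \citet[Theorem~2.1]{rigollet}. They motivated our counterexample, whose construction is different.

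\paragraph{Outline}
Section~\ref{sec:iid} states the result for i.i.d.\ data. Section~\ref{sec:online} states the online result and the matching lower bound. Section~\ref{sec:discussion} compares the argument with the earlier ones. Complete proofs are in the appendix.

\section{Independent setting}\label{sec:iid}

Let $O_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$, $1\le i\le n$, be independent with common law $P_0$, and write $Pf:=\int f\,dP$. The candidate algorithms $\widehat\psi^\alpha_1,\dots,\widehat\psi^\alpha_K$ turn a dataset into a function from $\mathcal X$ to $\mathbb R$. Algorithms and tie-breaking rules are taken to be measurable. Both theorems of \citet{sc} include the following hypothesis, and it is the only one we keep, here and in Section~\ref{sec:online}.

\begin{assumption}
The outcomes (almost surely) and all functions output by the candidate algorithms are bounded in absolute value by a constant $C_0>0$.
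\end{assumption}

In particular, the losses of all candidates lie in $[0,2C_0]$.

\subsection{Super Learning}

A random vector $B_n\in\{0,1\}^n$, independent of the data, splits the sample into a training set $\{i:B_n(i)=0\}$ and a test set $\{i:B_n(i)=1\}$, both nonempty. Their empirical laws are $P^0_{n,B_n}$ and $P^1_{n,B_n}$, and $n^1$ is the size of the test set. The oracle and empirical cross-validated risks of candidate $k$ are
\begin{align*}
\widetilde R_n(k)&:=\E_{B_n}\Big[P_0L^\alpha\big(\widehat\psi^\alpha_k(P^0_{n,B_n})\big)\Big],\\
\widehat R_n(k)&:=\E_{B_n}\Big[P^1_{n,B_n}L^\alpha\big(\widehat\psi^\alpha_k(P^0_{n,B_n})\big)\Big].
\end{align*}

\paragraph{Discrete Super Learner}
The QSL selects $\widehat\kappa_n\in\argmin_k\widehat R_n(k)$, while the oracle selects $\widetilde\kappa_n\in\argmin_k\widetilde R_n(k)$.

\paragraph{Continuous Super Learner}
Here the same rule is applied to the convex combinations $\sum_k\pi_k\widehat\psi^\alpha_k$, with $\pi$ in a finite subset $\Pi_n$ of the simplex. These are again bounded by $C_0$. Our upper bounds therefore apply to them, in both settings, with $|\Pi_n|$ in place of $K$.

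\subsection{Oracle Inequalities}

The excess risk of a candidate is its oracle risk minus that of the true conditional quantile. The latter cancels when two candidates are compared, so the expected excess risk of the QSL equals that of the oracle plus
\[
\Delta_n:=\E\big[\widetilde R_n(\widehat\kappa_n)-\widetilde R_n(\widetilde\kappa_n)\big].
\]

\begin{theorem}[Excess risk bound, independent data]\label{thm:iid}
Under the Boundedness Assumption, for all $n\ge2$ and $K\ge1$,
\[
\Delta_n\le 8C_0\,\E_{B_n}\left[\sqrt{\frac{\log K}{n^1}}\right].
\]
\end{theorem}

In \citet{sc}, the test set holds a fixed proportion $p$ of the data, $n^1\approx np$, and $K=O(n^a)$. Theorem~\ref{thm:iid} then gives $\Delta_n=O(\sqrt{\log(n)/n})$. This implies their Theorem~1, which is the statement $\Delta_n=O(\log(n)/\sqrt n)$.

\section{Sequential setting}\label{sec:online}

At each time $\tau\ge1$ we now observe a batch $\bar O_\tau=(O_{j,\tau}:j\in\mathcal J)$, where $\mathcal J$ is a finite set of locations and $O_{j,\tau}=(X_{j,\tau},Y_{j,\tau})$. Let $F_\tau$ be the $\sigma$-field generated by the first $\tau$ batches, with $F_0$ trivial. The dependence across times and locations is arbitrary.

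For comparison, \citet{sc} work under six assumptions, which we list with their labels. Our upper bound uses only B3, whereas our counterexample satisfies all six.
\begin{itemize}
\item[B1.] The marginal laws of the $X_{j,\tau}$ have the same support.
\item[B2.] The conditional $\alpha$-quantile of $Y_{j,\tau}$ given $X_{j,\tau}$ is unique.
\item[B3.] Almost surely, $|Y_{j,\tau}|\le C_0$.
\item[B4.] Given $X_{j,\tau}$, the outcome $Y_{j,\tau}$ is independent of the covariates at the other locations at time $\tau$.
\item[B5.] The minimizer of $\psi\mapsto\E[L^\alpha(\psi)(O_{j,\tau})]$ does not depend on $(j,\tau)$.
\item[B6.] There are $p'\in(0,\infty]$, $q>1$ and $\Gamma<\infty$ such that each conditional law $Q$ of $O_{j,\tau}$ given $F_{\tau-1}$ satisfies the following margin condition. For some $h(x)>0$ and $s_0(x)\in(0,2]$, and all $0\le s\le s_0(x)$, the law $Q(\cdot\mid X=x)$ gives mass at least $h(x)s^{q-1}$ to each of the two open intervals of length $s$ adjoining its $\alpha$-quantile. Moreover, $\|1/(hs_0^{q-1})\|_{L^{p'}(Q_X)}\le\Gamma$.
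\end{itemize}

\subsection{Super Learner}

Let $\psi_{k,\tau-1}$ be the output of $\widehat\psi^\alpha_k$ on the first $\tau-1$ batches. As in \citet{sc}, the initial output $\psi_{k,0}$ is a constant function, such as zero. The loss of candidate $k$ at time $\tau$ is
\[
\ell_{k,\tau}:=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}L^\alpha(\psi_{k,\tau-1})(O_{j,\tau}),
\]
and its oracle and empirical risks at time $t$ are
\[
\widetilde R_t(k):=\frac1t\sum_{\tau=1}^t\E[\ell_{k,\tau}\mid F_{\tau-1}],
\qquad
\widehat R_t(k):=\frac1t\sum_{\tau=1}^t\ell_{k,\tau}.
\]
The online QSL selects $\widehat\kappa_t\in\argmin_k\widehat R_t(k)$, and the oracle selects $\widetilde\kappa_t\in\argmin_k\widetilde R_t(k)$.

\subsection{Oracle Inequalities}

As before, the two expected excess risks differ by $\Delta_t:=\E[\widetilde R_t(\widehat\kappa_t)-\widetilde R_t(\widetilde\kappa_t)]$.

\begin{theorem}[Excess risk bound, online data]\label{thm:online}
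Under the Boundedness Assumption, for all $t\ge1$, $K\ge1$ and $\mathcal J$,
\[
\Delta_t\le 8C_0\sqrt{\frac{\log K}{t}}.
\]
\end{theorem}

For $t\ge2$ we have $\sqrt{\log K}\le1+\log K\le\log(8K\log t)$. Theorem~\ref{thm:online} thus implies, for every $K$, the bound reached in the proof of \citet[Theorem~2]{sc}. It also gives their stated rate $O(\log\log(t)/\sqrt t)$ whenever $\log K=O((\log\log t)^2)$, for instance when $K$ is fixed or is a power of $\log t$. The next result shows that no proof can go further.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $\alpha\in(0,1)$. There exist a stationary process satisfying B1--B6, with $|\mathcal J|=1$ and $C_0=1$, and an infinite sequence of algorithms bounded by $1$, with the following property. For all $t\ge2$ and $K\ge11$, however ties are broken, the online QSL built on the first $K$ algorithms satisfies
\[
\Delta_t\ge\frac{1-\alpha}{36\,t}\Big(\sqrt{r(t-1)}-48\Big),
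\qquad r:=\min\{\lfloor\log_{11}K\rfloor,\,t-1\}.
\]
\end{theorem}

For $K=\lceil t^a\rceil$ with any $a>0$, this lower bound has order $\sqrt{\log(t)/t}$, which contradicts the stated rate. More generally, $\Delta_t=O(\log\log(t)/\sqrt t)$ in this example forces $r=O((\log\log t)^2)$, and hence $\log K=O((\log\log t)^2)$.

\section{Discussion}\label{sec:discussion}

We have obtained both oracle inequalities for the QSL from a single lemma. Its proof needs the tower property, Jensen's inequality, and the bound $\log(1+x)\ge x-x^2$.

The original proofs first reach an inequality with leading constant $1+2\delta$, and then let $\delta$ tend to zero with the sample size. For i.i.d.\ data the first step rests on Bernstein numbers and a maximal inequality for them. Online it rests on a margin condition, a variance bound for the quantile loss, a martingale inequality of Bernstein type, and a stratification argument, which is the source of the $\log\log t$. These intermediate inequalities give faster rates when the oracle's excess risk is small, and we do not reprove them. For the main theorems, whose leading constant is one, they are unnecessary.

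Compared with the textbook argument, ours removes the estimate of a moment generating function. The mean of a product is known exactly, so Hoeffding's lemma is not needed. The price is a larger numerical constant. Since the lemma allows any random index, the folds of cross-validation are combined by linearity alone.

Finally, the outcomes need only be integrable. Replacing $L^\alpha(\psi)$ by $L^\alpha(\psi)-L^\alpha(0)$ shifts each risk by an amount that does not depend on $k$. This changes neither the selectors nor $\Delta_n$ and $\Delta_t$. The quantile loss is $1$-Lipschitz in the prediction, so the shifted losses lie in $[-C_0,C_0]$. The proofs of Theorems~\ref{thm:iid} and~\ref{thm:online} use only that the losses lie in an interval of length $2C_0$, and thus give the same bounds.

\appendix
\section{Theoretical Background}

We first prove the lemma shared by the two settings, and then treat each setting in turn.

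\begin{lemma}\label{lem:main}
Let $G_0\subset\dots\subset G_m$ be $\sigma$-fields and let $c>0$. For $k\in\setK$ and $1\le i\le m$, let $D_{k,i}$ be $G_i$-measurable, with $|D_{k,i}|\le c$ and $\E[D_{k,i}\mid G_{i-1}]=0$. Then every random index $\kappa\in\setK$, however it depends on the $D_{k,i}$, satisfies
\[
\left|\E\left[\frac1m\sum_{i=1}^mD_{\kappa,i}\right]\right|\le2c\sqrt{\frac{\log K}{m}}.
\]
\end{lemma}

\begin{proof}
Rescale so that $c=1$, and put $\lambda:=\sqrt{\log(K)/m}$. If $K=1$, the left side is zero. If $\lambda>1/2$, the right side exceeds one. So assume $0<\lambda\le1/2$, and let
\[
W:=\sum_{k=1}^K\prod_{i=1}^m(1+\lambda D_{k,i}).
\]
Each factor is positive and has conditional mean one, so $\E W=K$ by the tower property. For $x\ge-1/2$ we have $\log(1+x)\ge x-x^2$, because the difference vanishes at $0$ and its derivative $x(1+2x)/(1+x)$ has the sign of $x$. Keeping only the term $k=\kappa$ of $W$ therefore gives
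\begin{equation}\label{eq:prod}
\log W\ge\lambda\sum_{i=1}^mD_{\kappa,i}-m\lambda^2.
\end{equation}
By Jensen's inequality, $\E\log W\le\log K=m\lambda^2$. Hence $\E[\sum_iD_{\kappa,i}]\le2m\lambda$. Applying the same argument to $-D_{k,i}$ completes the proof.
\end{proof}

\subsection{Independent setting}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
By the definition of the two risks, $Z_k=\widetilde R_n(k)-\widehat R_n(k)$ equals $\sum_b\Pr(B_n=b)\,Z^b_k$, where
\[
Z^b_k:=(P_0-P^1_{n,b})f^b_k,
\qquad f^b_k:=L^\alpha\big(\widehat\psi^\alpha_k(P^0_{n,b})\big).
\]
Fix a split $b$, with test observations $O'_1,\dots,O'_m$. Let $G_i$ be generated by the training observations and $O'_1,\dots,O'_i$. Then $Z^b_k$ is the average of the $G_i$-measurable variables $D_{k,i}:=P_0f^b_k-f^b_k(O'_i)$, which are bounded by $2C_0$. They satisfy $\E[D_{k,i}\mid G_{i-1}]=0$, since $f^b_k$ is determined by $G_0$ while $O'_i$ has law $P_0$ and is independent of $G_{i-1}$. Lemma~\ref{lem:main}, applied to $\widehat\kappa_n$ and to $\widetilde\kappa_n$, yields
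\[
\E\big[Z^b_{\widehat\kappa_n}-Z^b_{\widetilde\kappa_n}\big]\le8C_0\sqrt{\log(K)/m}.
\]
Average over $b$ and use \eqref{eq:basic}.
\end{proof}

\subsection{Online setting}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Here $Z_k=\widetilde R_t(k)-\widehat R_t(k)$ is the average over $\tau\le t$ of $D_{k,\tau}:=\E[\ell_{k,\tau}\mid F_{\tau-1}]-\ell_{k,\tau}$. These variables satisfy the hypotheses of Lemma~\ref{lem:main} with $G_\tau=F_\tau$, $m=t$ and $c=2C_0$. Thus $|\E Z_{\widehat\kappa_t}|$ and $|\E Z_{\widetilde\kappa_t}|$ are each at most $4C_0\sqrt{\log(K)/t}$, and \eqref{eq:basic} gives the result.
\end{proof}

Both oracle inequalities are now proved. The rest of the appendix concerns only the counterexample, for which we need a standard estimate on random walks.

\begin{lemma}\label{lem:walks}
Let $S_1,\dots,S_K$ be independent, each a sum of $m$ independent uniform signs. If $r$ is an integer with $1\le r\le m$ and $11^r\le K$, then $\E[\max_kS_k-\min_kS_k]\ge\sqrt{rm}/6$.
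\end{lemma}

\begin{proof}
We start with the Paley--Zygmund argument. A sum $T$ of $d$ independent uniform signs has $\E T^2=d$ and $\E T^4\le3d^2$. By the Cauchy--Schwarz inequality,
\[
\tfrac34d\le\E\big[T^2\,\mathbb I\{T^2\ge d/4\}\big]\le d\sqrt{3\Pr(T^2\ge d/4)}.
\]
By symmetry, it follows that $\Pr(T\ge\sqrt d/2)\ge3/32>1/11$.

Split the $m$ signs of $S_k$ into $r$ blocks, each of length at least $\lfloor m/r\rfloor\ge m/(2r)$. With probability at least $11^{-r}$, every block sum is at least $\frac12\sqrt{m/(2r)}$, and then $S_k\ge s:=\sqrt{rm/8}$. Hence
\[
\Pr\big(\max_kS_k<s\big)\le(1-11^{-r})^K\le1/e,
\]
and likewise $\Pr(\min_kS_k>-s)\le1/e$. The nonnegative variable $\max_kS_k-\min_kS_k$ is therefore at least $2s$ with probability at least $1-2/e>1/4$. Its mean is at least $s/2\ge\sqrt{rm}/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We arrange for the empirical and oracle risks to rank the candidates in nearly opposite orders.

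\emph{The process.} Let $U_0,U_1,\dots$ be uniform on $[0,1]$ and $Y_1,Y_2,\dots$ uniform on $[-1,0]$, all independent. Put $X_\tau:=(U_{\tau-1},U_\tau)$, and let the statistical model consist of this one law. The covariates have support $[0,1]^2$, the outcomes are bounded by $1$, and there is one location. This gives B1, B3 and B4. Given $X_\tau$, with or without $F_{\tau-1}$, the outcome is uniform on $[-1,0]$ and has the unique $\alpha$-quantile $\alpha-1$. This gives B2 and B5. It also gives B6, with $q=2$, $h=1$, $s_0=\min\{\alpha,1-\alpha\}$, $\Gamma=1/s_0$ and any $p'$.

\emph{The candidates.} Let $\rho_k(u):=(-1)^{\lfloor2^ku\rfloor}$. The variables $\varepsilon_{k,\tau}:=\rho_k(U_\tau)$, for $k\ge1$ and $\tau\ge0$, encode the binary digits of the $U_\tau$, so they are independent uniform signs. Algorithm $k$ outputs zero initially, and afterwards always outputs
\[
\psi_k(u,v):=\frac{3+2\rho_k(v)-\rho_k(u)}6\in[0,1].
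\]

\emph{The risks.} Put $\eta:=(1-\alpha)/6$. Since $\psi_k\ge0\ge Y_\tau$, for $\tau\ge2$ we have
\begin{align*}
\ell_{k,\tau}&=(1-\alpha)(\tfrac12-Y_\tau)+\eta\,(2\varepsilon_{k,\tau}-\varepsilon_{k,\tau-1}),\\
\E[\ell_{k,\tau}\mid F_{\tau-1}]&=(1-\alpha)-\eta\,\varepsilon_{k,\tau-1}.
\end{align*}
The loss at time $1$ does not depend on $k$. Summing over $\tau$ and writing $S_k:=\sum_{\tau=1}^{t-1}\varepsilon_{k,\tau}$, we obtain
\[
t\widehat R_t(k)=A+\eta\,(S_k+2\varepsilon_{k,t}-2\varepsilon_{k,1}),
\qquad
t\widetilde R_t(k)=A'-\eta\,S_k,
\]
where $A$ and $A'$ do not depend on $k$. As $|2\varepsilon_{k,t}-2\varepsilon_{k,1}|\le4$, every empirical minimizer satisfies $S_{\widehat\kappa_t}\le\min_kS_k+8$. On the other hand, $S_{\widetilde\kappa_t}=\max_kS_k$. Lemma~\ref{lem:walks} with $m=t-1$ now gives
\[
\Delta_t\ge\frac\eta t\Big(\E\big[\max_kS_k-\min_kS_k\big]-8\Big)
\ge\frac{1-\alpha}{36\,t}\Big(\sqrt{r(t-1)}-48\Big).\qedhere
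\]
\end{proof}

\end{document}
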